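\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{\bf Online Bounded Edge Coloring, Crossbar Scheduling\\
and the Preemptive Open Shop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bounded edge coloring problem, every edge has a lower bound on its color
and the largest color is to be minimized. This paper asks what is lost if the edges
of color $t$ must be chosen before the edges with larger bounds are revealed.
We consider bipartite multigraphs with $m\geq 2$ inputs in which either the bounds
at each input are all different, as in crossbar scheduling, or the bounds at each
output are all equal. For both classes, the optimal asymptotic competitive ratio is
$1+(1-1/m)^m$, with or without randomization. The same number is the optimal
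competitive ratio for the makespan of a preemptive open shop with $m$ machines,
when jobs arrive over time and reveal their processing times on arrival.
This extends a 1998 result of Chen, Vestjens and Woeginger from two machines to any number.
\end{abstract}

\section{Introduction}

Let $G$ be a bipartite graph, possibly with parallel edges, whose vertices are
{\sl inputs} and {\sl outputs}, and let each edge $e$ have a positive integer
{\sl bound} $b(e)$. The {\sl bounded edge coloring problem}, introduced by
Turner~\cite{turner}, asks for a proper edge coloring with $c(e)\geq b(e)$ for all $e$
that minimizes the largest color. We write $C^\ast$ for the optimal value.
The {\sl degree bound} $D$ is the largest value of $t+d-1$ for which some vertex has
$d\geq 1$ edges with bounds $\geq t$. Clearly $D\leq C^\ast$.

We study algorithms that fill one color at a time without looking ahead.
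At step $t=1,2,\ldots$, an {\sl online} algorithm is shown the edges with bound $t$
and then gives color $t$ to a matching among the uncolored edges it has seen.
It is not told whether more edges will follow. It is {\sl $\rho$-competitive} if its
largest color is always at most $\rho C^\ast$ plus a constant. For a randomized
algorithm, the graph is fixed in advance and we use the expected largest color.
The {\sl optimal ratio} for a class of graphs is the infimum of the achievable values of $\rho$.

Two classes arise from applications. A graph has {\sl unique input bounds} if no two
edges at an input have the same bound. This is Turner's model of a crossbar switch:
an edge is a packet, its bound is its arrival time, and packets reach each input one at a time.
A graph has {\sl common output bounds} if, at each output, all edges have the same bound.
Here the inputs are machines, and an output is a job that arrives all at once,
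needing one unit of processing for each of its edges. The two classes turn out to have
the same optimal ratio. For $m$ inputs it is
\[
\rho_m = 1+\left(1-\frac1m\right)^m .
\]
These values begin with $\rho_2=5/4$ and $\rho_3=35/27$, and increase to $1+1/\eu<1.368$.

\begin{theorem}\label{thm:color}
Let $m\geq2$, and consider the graphs with $m$ inputs and unique input bounds,
or those with $m$ inputs and common output bounds.
\begin{itemize}
\item[(a)] For every $\epsilon\in(0,1]$, a deterministic online algorithm, taking polynomial
time per step, uses no color larger than $(\rho_m+\epsilon)D+O(1/\epsilon^2)$.
The implied constant is independent of $m$. If $\rho_m$ is replaced by $1+1/\eu$,
the algorithm need not know $m$.
\item[(b)] For every online algorithm, deterministic or randomized, the class contains graphs
with arbitrarily large $C^\ast$ on which the expected largest color is at least $\rho_m C^\ast$.
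\end{itemize}
\end{theorem}

We also find that $\rho_m$ is the limiting worst-case value of $C^\ast/D$ in each class.
For comparison, the graphs $B_n$ used in~\cite{turner} to separate $C^\ast$ from $D$
have a ratio of at most $4/3+o(1)$.

The continuous form of the second class is the {\sl preemptive open shop}.
Job $j$ is released at time $r_j$ and needs $p_{ij}\geq0$ units of processing on machine $i$,
for $1\leq i\leq m$. These numbers become known at time $r_j$.
A machine handles one job at a time, a job uses one machine at a time, and work may be
interrupted and resumed. The {\sl makespan} is the time at which all work is complete.
In a {\sl time-shared} schedule, machines instead work on jobs at fractional rates,
which total at most 1 for each machine and each job.

\begin{theorem}\label{thm:shop}
For the preemptive open shop with $m\geq 2$ machines, a deterministic online algorithm
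produces a time-shared schedule with makespan at most $\rho_m$ times the optimum.
For every $\epsilon>0$, the ratio $\rho_m+\epsilon$ can be achieved without time-sharing,
using finitely many preemptions. No online algorithm has a ratio below $\rho_m$,
even with time-sharing and randomization.
\end{theorem}

The closest earlier work is that of Chen, Vestjens and Woeginger~\cite{cvw98}, who proved
that $5/4$ is the optimal ratio for two machines. Their result was refined in~\cite{liu}
for processing times in a given range. For general $m$, a ratio of 2 follows by
combining the batching method of Shmoys, Wein and Williamson~\cite{sww} with the
offline algorithm of Gonzalez and Sahni~\cite{gs}. We know of no earlier determination
of the optimal ratio for any $m\geq3$.

Worst-case results for online crossbar scheduling usually give the switch extra capacity.
A crossbar that runs at twice the line rate can keep up with an output-queued
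switch~\cite{chuang,krishna}, and extra capacity also yields guarantees on response
times~\cite{dm,jrs}. Our algorithms have no extra capacity. Our model also differs from
ordinary online edge coloring~\cite{cpw}, where edges have no bounds and must be colored
as soon as they appear. Offline, Turner~\cite{turner} gives a $3/2$-approximation, and
Rohwedder and Schnaars~\cite{rs} round fractional assignments of edges to blocks of colors
with a constant loss per block. The loss that we measure comes from lack of information,
and cannot be removed by more computation.

Section 2 contains the lower bounds. Section 3 presents our method for the open shop,
where it is simplest, and Section 4 adapts it to edge colorings in both classes.

\section{Lower Bounds}

Fix $m\geq2$, let $q=1-1/m$ and let $T$ be a positive multiple of $m^{m-1}$. Define the integers
\[
t_j=(1-q^j)T\quad(0\leq j\leq m-1),\qquad a_j=t_j-t_{j-1}\quad(1\leq j\leq m-1),
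\]
and let $\tau=t_{m-1}$. Note that $ma_j=T-t_{j-1}$ and $(m-1)a_j=T-t_j$.
Geometric job sizes with this ratio are familiar from lower bounds for parallel machines~\cite{cvw94}.

For $1\leq i\leq m$, the graph $L_i$ has inputs $u_1,\ldots,u_m$ and outputs $v_1,\ldots,v_m$.
For each $j<m$, every input has $a_j$ edges to $v_j$, with bounds $t_{j-1}+1,\ldots,t_j$.
The input $u_i$ also has $T-\tau$ edges to $v_m$, with bounds $\tau+1,\ldots,T$.
This graph has unique input bounds. We get a version with common output bounds by lowering
all bounds at $v_j$ to $t_{j-1}+1$, for $1\leq j\leq m$. The arguments below apply to both versions.
Figure~\ref{fig:L} shows an example.

\begin{figure}[h]
\centering
\begin{tabular}{c|c|c|c}
 & $v_1$ & $v_2$ & $v_3$\\ \hline
$u_1$ & 1,2,3 & 4,5 & \\
$u_2$ & 1,2,3 & 4,5 & \\
$u_3$ & 1,2,3 & 4,5 & 6,7,8,9
\end{tabular}
\qquad\qquad
\begin{tabular}{c|c|c|c}
 & $v_1$ & $v_2$ & $v_3$\\ \hline
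$u_1$ & 5,7,9 & 6,8 & \\
$u_2$ & 4,6,8 & 7,9 & \\
$u_3$ & 1,2,3 & 4,5 & 6,7,8,9
\end{tabular}
\caption{Graph $L_3$ for $m=3$ and $T=9$ (bounds at left, an optimal coloring at right)}
\label{fig:L}
\end{figure}

We first show that $C^\ast(L_i)=T$. Since $u_i$ has degree $T$, it is enough to give a
coloring with colors $1,\ldots,T$. Give each edge at $u_i$ the color equal to its bound in the
first version. Number the other inputs $0,\ldots,m-2$. For $j<m$ and $t_j<t\leq T$, give color $t$
to an edge joining $v_j$ to the input numbered $(j+t)\bmod(m-1)$. There are $(m-1)a_j$
consecutive values of $t$, so each of these inputs is chosen exactly $a_j$ times.
For a fixed $t$, different outputs choose different inputs. These colors are larger than the
bounds at $v_j$ and the colors of the edges joining $v_j$ to $u_i$. So the coloring is valid.

Now run an online algorithm on $L_i$, where $i$ is chosen uniformly at random.
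Its first $\tau$ steps are independent of $i$. For $j<m$, the output $v_j$ has $T-t_{j-1}$ edges,
and at most $\tau-t_{j-1}$ of them are colored in these steps. So at least $(m-1)(T-\tau)$
edges at $v_1,\ldots,v_{m-1}$ remain uncolored, and the expected number of them at $u_i$ is at least
\[
\frac{m-1}{m}\,(T-\tau)=q^mT .
\]
These edges and the $T-\tau$ edges joining $u_i$ to $v_m$ need distinct colors larger than $\tau$.
Hence the expected largest color is at least $T+q^mT=\rho_mT$, and the same must hold for
some fixed $i$. This proves Theorem~\ref{thm:color}(b).

For the open shop, regard $v_j$ as a job released at time $t_{j-1}$, with processing times
given by the edge multiplicities. The coloring above is a schedule of makespan $T$.
In any schedule, time-shared or not, job $j$ gets at most $\tau-t_{j-1}$ units of
processing by time $\tau$. So the same count proves the lower bound in Theorem~\ref{thm:shop}.

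Next, let $L$ be the graph in which {\sl every} input gets the last $T-\tau$ edges,
leading to an output of its own. Each vertex of $L$ has the same bounds as a vertex of
some $L_i$, so $D(L)=T$. The count above now applies to every coloring and gives
$C^\ast(L)\geq\rho_mD(L)$. Together with Theorem~\ref{thm:color}(a), this shows that $\rho_m$
is the upper limit of $C^\ast/D$ in each class, as $D\to\infty$.

Finally, we consider the three matching algorithms of~\cite{turner}.
At each step, they choose a maximum size matching, one that also covers the vertices of
maximum degree, or one that gives priority to vertices in order of degree.
All three are online if degrees count only the uncolored edges revealed so far.
In this form, they do not achieve the ratio $1+1/\eu$ for common output bounds.
Take inputs $u,w_1,\ldots,w_n$ and outputs $v_1,\ldots,v_{n+1}$. For $j\leq n$, give $v_j$ one edge
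to $u$ and $2n-j$ edges to $w_j$, all with bound $j$. Give $v_{n+1}$ exactly $n$ edges to $u$, with
bound $n+1$. Then $C^\ast=2n$, as we see by using color $j$ for $(u,v_j)$.
But at each step $t<n$, all three algorithms may choose $\{(w_j,v_j):j\leq t\}$.
The priority algorithm must do so, since these $w_j$ have degree $2n-t$ while $u$ has degree $t$.
The $2n$ edges at $u$ then force a color of at least $3n-1$.

\section{An Algorithm for the Open Shop}

The algorithm divides every machine into $m$ {\sl lanes}, numbered $0,\ldots,m-1$, each with speed $1/m$.
A job gives precedence to its work in lower numbered lanes. To compensate, higher numbered lanes
are given less work. We refer to this as the {\sl lane method}.

Number the jobs in order of release and let $P_j=\sum_i p_{ij}$. We may assume $P_j>0$.
In this setting the degree bound is
\[
D=\max_{i,j}\Bigl(r_j+\max\Bigl\{P_j,\ \sum_{j'\geq j}p_{ij'}\Bigr\}\Bigr),
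\]
and no schedule has a makespan smaller than $D$.

Again let $q=1-1/m$. When job $j$ arrives, we put a {\sl piece} of size $q^\ell p_{ij}/m$ in
lane $\ell$ of machine $i$, for all $i$ and $\ell$. The remaining $q^mp_{ij}$ units go to a
{\sl reserve}. Observe that the pieces of job $j$ in lanes $0,\ldots,\ell-1$ have total size $(1-q^\ell)P_j$.

Let $x_{ij\ell}$ denote the rate at which a piece is processed. It is zero for pieces that
are finished or not yet released. Let $y_{j\ell}=\sum_i\sum_{\ell'<\ell}x_{ij\ell'}$.
Whenever a job arrives or a piece is finished, the rates are recomputed as follows.
\begin{quote}
For $\ell=0,\ldots,m-1$ and for each machine $i$, take the unfinished pieces in lane $\ell$
in decreasing order of $j$, and set
\[
x_{ij\ell}=\min\Bigl\{\frac1m-\sum_{j'>j}x_{ij'\ell},\ \ \frac{1-y_{j\ell}}{m}\Bigr\}.
\]
\end{quote}
The first term keeps the total rate of a lane at most $1/m$. The second ensures that
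$y_{j,\ell+1}\leq y_{j\ell}+(1-y_{j\ell})=1$. So by induction the rates are nonnegative,
and they total at most 1 for every machine and every job.

When all lanes are empty, we work on the reserve. If $\Lambda$ is the largest amount of reserve
work left at any machine or job, we process each remaining amount $p$ at rate $p/\Lambda$.
This empties the reserve in time $\Lambda$, unless a new job interrupts it.

To analyze the method, consider the piece of job $j$ in lane $\ell$ of machine $i$.
Whichever term attains the minimum, we have
\[
m\sum_{j'\geq j}x_{ij'\ell}+y_{j\ell}\geq 1
\]
from time $r_j$ until the time $f$ at which the piece is finished. Integrate over this interval.
The integral of each rate is at most the size of its piece, so
\[
f-r_j\ \leq\ q^\ell\sum_{j'\geq j}p_{ij'}+(1-q^\ell)P_j\ \leq\ D-r_j .
\]
Thus all lanes are empty from time $D$ on. At that time the reserve has at most $q^mD$ units at any
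machine or job, so the makespan is at most $D+q^mD=\rho_mD$. Note that the algorithm never uses the value of $D$.

To remove the time-sharing, divide the time after $r_1$ into slices of length $\eta=\epsilon P_1/2$
and simulate the algorithm. The work it does in a slice forms a matrix whose row and column sums
are at most $\eta$. Gonzalez and Sahni~\cite{gs} show that any such matrix has an ordinary
preemptive schedule of length at most $\eta$, with finitely many preemptions. We run that schedule
during the next slice. The makespan grows by at most $2\eta\leq\epsilon D$.
This completes the proof of Theorem~\ref{thm:shop}.

\section{Online Coloring Algorithms}

Edges cannot be cut into pieces, so we collect them in batches and divide each batch among the lanes.
The rounding errors grow with the number of lanes, and for this reason we use two versions of the algorithm.
Both have integer parameters $h\geq2$ and $F\geq1$ and use lanes $0,\ldots,k-1$.
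In this section, $q=1-1/h$.
\begin{itemize}
\item In the {\sl narrow} version, $k=h=m$. The lanes that {\sl precede} lane $\ell$ are
$0,\ldots,\ell-1$, and we let $\theta_\ell=q^\ell$.
\item In the {\sl wide} version, $k=h-1$ and the number of inputs is arbitrary. The lanes that
precede lane $\ell$ are $0,\ldots,\ell$, including $\ell$ itself, and we let $\theta_\ell=q^{\ell+1}$.
\end{itemize}
In both versions, $\theta_\ell=kq^\ell/h$.

{\sl Batch} $s$ consists of the edges with bounds $(s-1)F+1,\ldots,sF$. Let $\delta_s(w)$ be the
degree of vertex $w$ in this batch, and let $N=\lceil D/F\rceil$. By the definition of $D$,
all batches after batch $N$ are empty, and
\begin{equation}\label{eq:suffix}
\sum_{s=r}^{N}\bigl(\delta_s(w)-F\bigr)\leq0\qquad\mbox{for all $w$ and $1\leq r\leq N$.}
\end{equation}

To divide a batch, we use a standard consequence of the integrality of network flows.
Every bipartite graph has a subgraph, computable in polynomial time, in which each vertex of
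original degree $d$ has degree $\lfloor d/h\rfloor$ or $\lceil d/h\rceil$.
(Putting flow $1/h$ on every edge gives a fractional solution.)
Let $R_0$ be batch $s$. For $\ell=0,\ldots,k-1$, take such a subgraph of $R_\ell$, put its edges in lane $\ell$,
and let $R_{\ell+1}$ be what remains. The edges of $R_k$ go to the reserve.

By induction, the degree of $w$ in $R_\ell$ differs from $q^\ell\delta_s(w)$ by at most
$1+q+\cdots+q^{\ell-1}<h$. Consequently, the number of edges that batch $s$ adds at $w$ is at most
\begin{equation}\label{eq:split}
\begin{array}{ll}
q^\ell\delta_s(w)/h+2 & \mbox{in lane $\ell$,}\\[2pt]
(1-\theta_\ell)\delta_s(w)+h & \mbox{in the lanes that precede $\ell$, taken together,}\\[2pt]
q^k\delta_s(w)+h & \mbox{in the reserve.}
\end{array}
\end{equation}

Let $A=F+3h$ and $S=A+h$. The algorithm works in {\sl rounds}, and round $s$ assigns the colors
$F+(s-1)S+1,\ldots,F+sS$. These are all larger than $sF$. So batches $1,\ldots,s$ are known when the round
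begins, and their edges may take any of its colors. An uncolored edge in a lane is said to be {\sl waiting}.
Round $s$ first divides batch $s$ as above. Then, if any edges are waiting, it selects some of them as follows.
\begin{quote}
For $\ell=0,\ldots,k-1$ and for each input $u$, scan the waiting edges at $u$ in lane $\ell$,
from the newest batch to the oldest. On reaching an edge $(u,v)$, count the edges selected so far in this round.
Let $x$ be the number at $u$ in lane $\ell$, let $z$ be the number of these that lead to $v$, and let $y$ be the
number at $v$ in lanes that precede $\ell$. Select the edge unless
\begin{itemize}
\item $kx\geq A$, or
\item $y+mz\geq A$, in the narrow version, or
\item $y\geq A$, in the wide version.
\end{itemize}
\end{quote}

An input gets at most $k\lceil A/k\rceil\leq S$ selected edges. In the wide version, an output gets at most $A$.
In the narrow version, suppose an output has $y$ selected edges when we start lane $\ell$.
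If $y\geq A$, it gets no more. Otherwise, it has at most $y+m\lceil(A-y)/m\rceil\leq S$ when the lane is done.
So the selected edges form a graph of maximum degree at most $S$. By K\H{o}nig's edge coloring theorem,
we can color them, in polynomial time, with the $S$ colors of the round.

If no edges are waiting, the round is used for the reserve. We partition the uncolored reserve edges into
$\Delta$ matchings, where $\Delta$ is their maximum degree, and give the first $\min\{\Delta,S\}$
colors of the round to that many matchings.

We now show that no edge is waiting after round $N$. Let $Y_s(v,\ell)$ be the number of edges at $v$ that are
waiting after round $s$ in lanes that precede $\ell$, with $Y_0(v,\ell)=0$.
For an edge $e=(u,v)$ of batch $r$ in lane $\ell$, let $X_s(e)$ be the number of edges at $u$, from batches
$r,\ldots,s$, that are waiting in lane $\ell$ after round $s$. In particular, $X_{r-1}(e)=0$. For $s\geq r-1$, define
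\[
\Phi_s(e)=kX_s(e)+Y_s(v,\ell).
\]
Suppose that $e$ is waiting after round $s\geq r$. Then $\Phi_s(e)>0$, since $X_s(e)$ counts $e$ itself.
By (\ref{eq:split}), the arrival of batch $s$ added at most
$\theta_\ell\delta_s(u)+(1-\theta_\ell)\delta_s(v)+3h$ to this quantity.
On the other hand, $e$ was passed over in round $s$, and each of the three reasons for doing so implies
$kx+y\geq A$. (For the second, use $z\leq x$ and $m=k$.) The $x$ edges were scanned before $e$, so they belong
to batches $r,\ldots,s$. Hence the selected edges reduced the quantity by at least $A=F+3h$, and
\begin{equation}\label{eq:step}
\Phi_s(e)\leq\Phi_{s-1}(e)+\theta_\ell\bigl(\delta_s(u)-F\bigr)+(1-\theta_\ell)\bigl(\delta_s(v)-F\bigr).
\end{equation}

Consider first a graph with common output bounds. All edges at $v$ are in batch $r$, so $\Phi_{r-1}(e)=0$.
If $e$ were waiting after round $N$, we could sum (\ref{eq:step}) over $s=r,\ldots,N$ and use
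(\ref{eq:suffix}) to get $\Phi_N(e)\leq0$, a contradiction.

Next, consider a graph with unique input bounds. Now a new edge may find older edges waiting at its output,
and we must limit their number. Fix an output $v$ and define
\[
W_0=0,\qquad W_s=\max\{0,\ W_{s-1}+\delta_s(v)-F\}.
\]
This is the backlog that $v$ would have if it could dispose of any $F$ edges in each round.
Since $W_N$ is either zero or one of the sums in (\ref{eq:suffix}), we have $W_N=0$.
We claim that for all $s\geq 0$ and all lanes $\ell$,
\begin{align}
\Phi_s(e)&\leq(1-\theta_\ell)W_s\quad\mbox{for each edge $e$ at $v$ waiting in lane $\ell$ after round $s$,}\label{eq:inv1}\\
Y_s(v,\ell)&\leq(1-\theta_\ell)W_s.\label{eq:inv2}
\end{align}
Both are trivial for $s=0$. Assume that they hold for $s-1$, and let $e=(u,v)$ be waiting in lane $\ell$ after round $s$.
Then $\Phi_{s-1}(e)\leq(1-\theta_\ell)W_{s-1}$. This follows from (\ref{eq:inv2}) if $e$ is in batch $s$,
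and from (\ref{eq:inv1}) if it is older. The bounds at $u$ are distinct, so $\delta_s(u)\leq F$, and (\ref{eq:step}) gives
\[
\Phi_s(e)\leq(1-\theta_\ell)\bigl(W_{s-1}+\delta_s(v)-F\bigr)\leq(1-\theta_\ell)W_s .
\]
This proves (\ref{eq:inv1}) for $s$.

For (\ref{eq:inv2}), let $Z_\ell$ be the number of edges at $v$ waiting in lanes $0,\ldots,\ell$ after round $s$.
Since $Y_s(v,\ell)\leq Z_\ell$, it is enough to show that $Z_\ell\leq(1-\theta_\ell)W_s$, which we do by induction on $\ell$.
If no edge at $v$ is waiting in lane $\ell$, then $Z_\ell=Z_{\ell-1}$ (or $Z_\ell=0$, if $\ell=0$), and the inequality holds because
$\theta_\ell$ decreases with $\ell$. Otherwise, choose an input with the largest number of edges to $v$ waiting in lane $\ell$,
and let $e$ be one of these edges from the oldest batch. All of them are counted by $X_s(e)$.
So in the narrow version, $Z_\ell\leq Y_s(v,\ell)+mX_s(e)=\Phi_s(e)$. In the wide version,
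$Z_\ell=Y_s(v,\ell)\leq\Phi_s(e)$. In both cases, (\ref{eq:inv1}) gives the required inequality, and the claim follows.
As $W_N=0$ and a waiting edge has $\Phi_N(e)>0$, no edge at $v$ is waiting after round $N$.

Charging each delay of an edge to the edges ahead of it at one of its endpoints is the idea behind
Galvin's list coloring theorem~\cite{galvin}, and (\ref{eq:inv1}) is modeled on the slackness invariants
of~\cite{chuang,krishna}. What the lanes add is that the two endpoints are weighted differently in each lane.

It remains to count the colors. In both classes, every round after round $N$ is used for the reserve.
By (\ref{eq:split}), the reserve has maximum degree at most $q^kD+hN$, and each round either
finishes it or lowers its maximum degree by at least $S$. Since $N\leq D/F+1$, the largest color is at most
\begin{equation}\label{eq:total}
F+NS+q^kD+hN\ \leq\ \Bigl(1+q^k+\frac{5h}{F}\Bigr)D+2F+5h .
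\end{equation}
Given $\epsilon$, let $h=\min\{m,\lceil2/\epsilon\rceil\}$ and $F=\lceil10h/\epsilon\rceil$.
If $h=m$, we use the narrow version, for which $1+q^k=\rho_m$. Otherwise, we use the wide version, for which
\[
q^k=q^h+q^{h-1}/h\leq(1-1/h)^h+\epsilon/2\leq(1-1/m)^m+\epsilon/2 .
\]
Either way, (\ref{eq:total}) is at most $(\rho_m+\epsilon)D+O(1/\epsilon^2)$.
If $m$ is not known, we use the wide version with $h=\lceil2/\epsilon\rceil$, and then $q^k\leq1/\eu+\epsilon/2$.
This completes the proof of Theorem~\ref{thm:color}.

\section{Closing Remarks}

Theorem~\ref{thm:color}(a) compares the coloring with the degree bound, and in that form it
does not extend to arbitrary bipartite graphs, even offline. To see this, take the graph $L$ of Section 2 with
$m=1000$ and $q=0.999$. Add one more input $u'$ with $T$ edges of bound 1, of which at most $t_{j-1}$ lead to $v_j$
for $2\leq j\leq47$, and none lead elsewhere. This is possible, since $q^{46}\geq0.954$ gives
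$t_j\geq0.954\,jT/1000$ for $j\leq46$, and so $t_1+\cdots+t_{46}>T$. No degree exceeds $T$ and the new edges
have bound 1, so the degree bound is still $T$.

In any coloring, an edge at $v_j$ with color at most $t_{j-1}$ is incident to $u'$ and has color at most $t_{46}$.
There are at most $t_{46}$ such edges in all. So at least $(m-1)(T-\tau)+T-t_{46}$ edges at $v_1,\ldots,v_{m-1}$
have colors larger than $\tau$, as do the $m(T-\tau)$ edges at the other outputs. Averaging over the $m+1$ inputs,
and using $q^{999}>0.36806$, we get
\[
\frac{C^\ast}{D}\ \geq\ 1+\frac{998\,q^{999}+q^{46}}{1001}\ >\ 1.3679\ >\ 1+1/\eu .
\]
This example does not rule out a $\rho_m$-competitive algorithm for arbitrary bounds, but the analysis
of such an algorithm would need a stronger lower bound than $D$. Finding the optimal ratio for arbitrary
bounds is the main question that we leave open.

Our ratio for edge colorings is asymptotic, and small instances can be worse. For $m=T=2$, the graphs $L_i$
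force every deterministic algorithm to use color 3 when two colors suffice. It would be interesting to know the
optimal ratio when no additive constant is allowed, and to know the worst-case ratio of the priority matching
algorithm on graphs with unique input bounds.

\end{document}
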